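# Minimax Variance Estimation for the Multiple Change-point Model: Within and Beyond Quadratic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a piecewise constant mean with segments of length at least $L$, observed in i.i.d. noise with kurtosis $\kappa_4$. Hao, Niu and Xiao bounded the minimax risk of equivariant unbiased quadratic estimators of the noise variance, and left its value open for $L\ge3$. We determine it for every $L$, up to a factor $1+O(L^2/n^2)$. We then remove the restrictions on the estimator. The quadratic minimax risk diverges as the jumps grow. We construct an equivariant, exactly unbiased estimator whose normalized risk exceeds the oracle risk by at most $C\kappa_4/L$, for all jump sizes and all noise laws with four moments. No estimator improves this order. For small total variation, we also find the exact asymptotic minimax constant over all estimators.

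## 1 Introduction

This paper asks how accurately the noise variance can be estimated when the mean of a sequence changes frequently. We assume only that the changes are at least $L$ positions apart and that the noise has four moments. The number of changes may be proportional to the sample size $n$, and their sizes are arbitrary.

The question arises because segmentation procedures, such as those of [2, 3], calibrate their thresholds by the noise level. The variance is therefore needed before the changes have been located.

The standard tools are difference-based quadratic estimators [5, 11]. Müller and Stadtmüller [10] removed the bias caused by jumps by regressing squared differences on the lag. For smooth means, a related regression attains the oracle variance asymptotically [14]. Tecuapetla-Gómez and Munk [13] treated dependent errors, with risk formulas that grow with the sum of squared jumps. Quantiles of absolute differences resist large jumps, but they are calibrated to a particular noise law, and the recent analysis in [1] allows $o(\sqrt n)$ jumps.

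The closest work is that of Hao, Niu and Xiao [7], whose circular formulation we adopt. They characterized the equivariant unbiased quadratic estimators, and their main theorem bounds the minimax risk of this class when the normalized total variation is at most $w$. The lower and upper bounds differ by a doubling of $w$. The same doubling appears in the later autocorrelation tests of [9]. We know of no earlier result that closes this gap or compares the class with arbitrary estimators.

We make three contributions. Risks are normalized so that an oracle who knows the mean has risk $\kappa_4-1$.

First, Theorem 2.1 solves the quadratic problem. It identifies the minimax value, an estimator and the least favorable means, up to a factor $1+O(L^2/n^2)$ in the risk. It also shows that an auxiliary upper bound in [7] fails for large $L$.

Second, every unbiased quadratic estimator has maximal excess risk at least $w+\sqrt{w^2+2w}$, however large $L$ is. Theorem 2.2 replaces this by $C\kappa_4/L$ for all $w$, including $w=\infty$. The new estimator retains exact unbiasedness, equivariance, a finite-sample guarantee and the moment condition of [7].

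Third, Theorem 2.3 gives lower bounds over all estimators, which show that the order $\kappa_4/L$ is optimal. They also show that, when $w\to0$, the estimator recommended in [7] is asymptotically minimax among all estimators if and only if $\sqrt n\,w\to\infty$.

Several classical ideas enter the proofs: sample splitting [12], distribution-free unbiasedness in the sense of Halmos [6], Kingman's moment method for random walks [8], and the van Trees inequality [4]. Random means that imitate noise were used for lower bounds in [15].

## 2 Variance estimation

### 2.1 Existing variance estimators

We observe
$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\theta$ is piecewise constant and indices are read modulo $n$. An estimator is *equivariant* if cyclic shifts of the data do not change it. The basic examples are
$$Y_k=\frac1{2n}\sum_{i=1}^n(X_i-X_{i+k})^2 .$$
The equivariant variance estimator (EVE) of [7], written $\hat\alpha_L$, is the least squares intercept in the regression of $Y_1,\dots,Y_L$ on the lag. It is the circular form of the estimator in [10]. The benchmark is the oracle $\hat\sigma_O^2=n^{-1}\sum_i\varepsilon_i^2$.

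### 2.2 Model descriptions

**Condition 1.** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite kurtosis $\kappa_4=\mathrm E\varepsilon_1^4/\sigma^4$.

Throughout, Condition 1 holds, $L\ge2$ and $n\ge8L$. Let $\Theta_L$ be the set of means whose constant segments on the circle all have length at least $L$. For such a mean, any $L+1$ consecutive observations contain at most one change. Put
$$W(\theta)=\sum_{i=1}^n(\theta_i-\theta_{i+1})^2,\qquad \Theta_{L,w}=\{(\theta,\sigma^2):\theta\in\Theta_L,\ W(\theta)\le wn\sigma^2\},$$
$$r(\hat\sigma^2)=\frac n{\sigma^4}\mathrm E(\hat\sigma^2-\sigma^2)^2,\qquad v_L=\frac{4L+2}{L(L-1)}.$$
We call $r(\hat\sigma^2)-(\kappa_4-1)$ the *excess risk*.

By [7, Theorem 2.2], the equivariant quadratic forms that are unbiased over $\Theta_L$ are exactly
$$\mathcal Q_L=\Big\{\sum_{k=1}^Lc_kY_k:\ \sum_kc_k=1,\ \sum_kkc_k=0\Big\}.$$
We parametrize this class by the tail sums $u_k=c_k+\dots+c_L$, with $u_k=0$ for $k>L$. Then $c_k=u_k-u_{k+1}$, and $u$ ranges over
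$$\mathcal U_L=\Big\{u\in\mathbb R^L:u_1=1,\ \sum_ku_k=0\Big\}.$$
Write $\hat\sigma_u^2$ for the corresponding estimator.

Fix the law of $\varepsilon_1/\sigma$ and let $r_{L,w}=\min_{\mathcal Q_L}\max_{\Theta_{L,w}}r$. The main theorem of [7], their Theorem 2.4, gives
$$g_L(2w)\le r_{L,w}\le g_L(4w),\qquad g_L(\lambda)=\kappa_4-1+\min_{u\in\mathcal U_L}\{\|c\|^2+\lambda\|u\|^2\}.\tag{2.1}$$
It also states the bound
$$r_{L,w}\le\kappa_4-1+v_L+\frac{(L+1)(L+2)^2}{3L(L-1)}\,w.\tag{2.2}$$
Our proofs use neither (2.1) nor (2.2).

### 2.3 The minimax quadratic estimator

Define
$$\rho_\ell(u)=\sum_{k=1}^\ell u_ku_{\ell+1-k},$$
which vanishes for $\ell\ge2L$. It measures the interaction between two jumps at distance $\ell$.

**Proposition 2.1.** *Suppose that the $j$th segment of $\theta\in\Theta_L$ has length $\ell_j$ and is entered by a jump $\delta_j$, with $j$ read cyclically. Then*
$$r(\hat\sigma^2_u)=\kappa_4-1+\|c\|^2+\frac2{n\sigma^2}\sum_j\big\{\delta_j^2\|u\|^2-\delta_j\delta_{j+1}\rho_{\ell_j}(u)\big\}.$$

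This leads to the criterion
$$F_w(u)=\|c\|^2+2w\Big\{\|u\|^2+\max_{L\le\ell<2L}|\rho_\ell(u)|\Big\},\qquad \Psi_L(w)=\min_{u\in\mathcal U_L}F_w(u).$$
For $\ell\ge L$ we have $\|u\|^2\pm\rho_\ell(u)=\frac12\sum_{k\le\ell}(u_k\pm u_{\ell+1-k})^2$. Thus $F_w$ is a maximum of $2L$ positive definite quadratic forms. It has a unique minimizer $u^*$ on $\mathcal U_L$, found by a convex program in $L-2$ variables that does not involve $n$.

**Theorem 2.1.** *Let $0\le w<\infty$ and $q=\lfloor n/(4L)\rfloor$. Then*
$$\cos(\pi/q)\,\Psi_L(w)\le r_{L,w}-(\kappa_4-1)\le\Psi_L(w),\tag{2.3}$$
*and $\hat\sigma^2_{u^*}$ has excess risk at most $\Psi_L(w)$ on $\Theta_{L,w}$. Moreover,*
$$r_{L,w}\ge\kappa_4-1+w+\sqrt{w^2+2w}.\tag{2.4}$$
*The value $r_{L,w}$ is unchanged if all unbiased quadratic forms are allowed, equivariant or not.*

The two bounds in (2.1) amount to replacing $\max_\ell|\rho_\ell(u)|$ by $0$ and by $\|u\|^2$. The least favorable means in our proof have equally spaced jumps. They alternate when the maximizing $\rho_\ell$ is negative, and they form staircases when it is positive.

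**Proposition 2.2.** *(i) For $L=3$,*
$$\Psi_3(w)=\begin{cases}\dfrac73+\dfrac{50w}{3(w+3)},& w\le 5/\sqrt2-3,\\[2mm] 31-20\sqrt2+4w,& w\ge5/\sqrt2-3.\end{cases}$$

*(ii) Let $u^0$ correspond to the EVE. For fixed $L$, $\Psi_L(w)=F_w(u^0)+O(w^2)$ as $w\to0$. With $a=2L+1$ and $z=a-\ell$,*
$$\rho_\ell(u^0)=\frac{z(z^2-1)\{9(z^2+1)-15az+5a^2\}}{30L^2(L-1)^2},\qquad L\le\ell<2L.\tag{2.5}$$
*The right side of (2.2) equals $\kappa_4-1+v_L+2w\{\|u^0\|^2+|\rho_L(u^0)|\}$.*

The bound (2.2) therefore presumes that the spacing $\ell=L$ is least favorable for the EVE. Section 3 shows that this can fail.

### 2.4 Equivariant unbiased estimation beyond quadratic forms

The loss in (2.4) comes from the part of a quadratic estimator that is linear in the noise and proportional to the jumps. We remove it by two constructions, one for short segments and one for long segments.

**A five-point estimator.** Let
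$$G(x,y;a,b)=(x-y)^2\,\frac{(x-a)^2+(y-b)^2}{(x-a)^2+(y-b)^2+(y-a)^2+(x-b)^2},$$
with $G=0$ when all four arguments agree. Write $G_i(x,y)=G(x,y;X_{i-2},X_{i+2})$ and define
$$\hat\sigma_F^2=\frac1n\sum_{i=1}^n\big\{G_i(X_{i-1},X_i)+G_i(X_i,X_{i+1})-G_i(X_{i-1},X_{i+1})\big\}.\tag{2.6}$$
The kernel is chosen so that $\hat\sigma^2_F$ is unbiased and its gradient vanishes at every point of $\Theta_2$.

**Proposition 2.3.** *For every $\theta\in\Theta_2$, $\mathrm E\hat\sigma_F^2=\sigma^2$ and $r(\hat\sigma_F^2)\le C\kappa_4$, where $C$ is an absolute constant.*

**A block estimator.** Suppose $L\ge66$ and let $m=\lfloor L/33\rfloor$. Cut the circle into arcs of length $3m$ and at most one shorter arc. Split each arc into at most three progressions of step 3. Consider one progression $\{o+3i:1\le i\le b\}$, where $b\le m$, and put
$$(P_j,Q_j,U_j)=(X_{o+3j-2},X_{o+3j-1},X_{o+3j}),\qquad -5m<j\le6m.$$
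This window has $33m\le L$ observations, so it contains at most one change. The $P_j$ propose a location for it, the $Q_j$ check the proposal, and the $U_j$ estimate the variance. We set $\operatorname{sgn}0=0$.

1. Let $\bar P_-$ and $\bar P_+$ be the averages of $P_j$ over $(-3m,-2m]$ and $(3m,4m]$, and let $s=\operatorname{sgn}(\bar P_+-\bar P_-)$. Let $t$ be the smallest integer in $[-2m,3m]$ that minimizes
$$s\sum_{-2m<j\le t}\{P_j-(\bar P_-+\bar P_+)/2\}.$$

2. Put $\phi_k=s\cdot\operatorname{sgn}\sum_{h=1}^k(Q_{t+h}-Q_{t-h})$. The values used in the next step involve only observations in the window.

3. Let $\bar U'_-,\bar U_-,\bar U_+,\bar U'_+$ be the averages of $U_j$ over $(-2m,-m]$, $(-m,0]$, $(m,2m]$ and $(2m,3m]$, respectively. For $1\le i\le b$, define
$$Z_i=\begin{cases}(U_i-\bar U_+')\{U_i-\bar U_++(1-\phi_{i-t-1})(\bar U_+-\bar U_-)\},& i\ge t+2,\\ (U_i-\bar U_-')\{U_i-\bar U_-+(1-\phi_{t-i-1})(\bar U_--\bar U_+)\},& i\le t-2,\\ (U_{t+2}-U_{t+1})(U_{t+2}-U_{t+3}),&|i-t|\le1.\end{cases}\tag{2.7}$$

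Add the $Z_i$ over all progressions and divide by $n$. Let $\hat\sigma_B^2$ be the average of this statistic over the $n$ cyclic shifts of the data.

To see the idea, take $i\ge t+2$. If a clear jump lies to the left of $U_i$, then $\phi_{i-t-1}$ is usually 1, and both factors are centered by averages from the right. If the jump lies to the right, then $\phi_{i-t-1}$ has mean exactly zero under any noise law. The second factor is then centered correctly in expectation, so a wrong proposal creates no bias.

Set $\hat\sigma_*^2=\hat\sigma_F^2$ for $L<66$ and $\hat\sigma_*^2=\hat\sigma_B^2$ for $L\ge66$. This estimator is equivariant and uses no knowledge of $w$, $\sigma^2$ or the noise law.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $L\ge2$, $n\ge8L$, $\theta\in\Theta_L$ and all noise laws satisfying Condition 1,*
$$\mathrm E\hat\sigma_*^2=\sigma^2,\qquad r(\hat\sigma_*^2)\le\kappa_4-1+\frac{C\kappa_4}L.$$

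### 2.5 Minimax risk

We now allow every estimator, biased or not. For $0\le w\le\infty$ and $\kappa>1$, let
$$R_n(L,w,\kappa)=\inf_{\hat\sigma^2}\sup r(\hat\sigma^2).$$
The supremum is over $(\theta,\sigma^2)\in\Theta_{L,w}$ and all noise laws with variance $\sigma^2$ and $\kappa_4\le\kappa$. Theorem 2.2 gives
$$R_n(L,w,\kappa)\le\kappa-1+C\kappa/L\qquad\text{for every }w.\tag{2.8}$$

**Theorem 2.3.** *Fix $L\ge2$ and $\kappa$.*

*(i) If $\kappa>1$ and $(\kappa+3)/(L+1)\le w\le\infty$, then*
$$\liminf_{n\to\infty}R_n(L,w,\kappa)\ge\kappa-1+\frac{\kappa-1}{2L+1}.$$
*For every $n\ge8L$, an estimator that is unbiased over this class has maximal risk at least $\kappa-1+(\kappa-1)/(4L+4)$.*

*(ii) If $\kappa\ge3$ and $\sqrt n\,w_n\to\infty$, then*
$$\liminf_{n\to\infty}R_n(L,w_n,\kappa)\ge\kappa-1+v_L.$$
*The bound with $\kappa=3$ remains valid when the noise is known to be Gaussian.*

By (2.8) and part (i), for $\kappa\ge2$ the asymptotic minimax excess risk over all of $\Theta_L$ is of order $\kappa/L$, with absolute constants on both sides.

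By part (ii), for fixed $\kappa\ge3$ the order is $1/L$ for every fixed $w>0$. Unbiased quadratic estimators achieve this order exactly when $wL^2=O(1)$. Necessity follows from (2.4), and sufficiency from $F_w(u^0)\le v_L+4wL$.

For small total variation we obtain the exact constant.

**Corollary 2.1.** *Fix $L\ge2$ and $\kappa\ge3$, and let $w_n\to0$. The maximal risk of the EVE tends to $\kappa-1+v_L$, and*
$$R_n(L,w_n,\kappa)\to\kappa-1+\frac{4L+2}{L(L-1)}\quad\text{if and only if}\quad\sqrt n\,w_n\to\infty.$$

The corresponding optimality statement in [7, Corollary 2.3] compares the EVE only with members of $\mathcal Q_L$.

## 3 Numerical examples

The numbers in this section come from the formulas above, not from simulation. Table 1 compares the limiting quadratic minimax excess risk for $L=3$ with the earlier bounds. Here $g_3(\lambda)-(\kappa_4-1)=5+2\lambda-(4+\lambda)^2/(6+2\lambda)$.

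*Table 1. Excess risks for $L=3$.*

| $w$ | Lower bound (2.1) | $\Psi_3(w)$ | Upper bound (2.2) | Upper bound (2.1) |
|---|---|---|---|---|
| 0.1 | 2.644 | 2.871 | 2.889 | 2.953 |
| 0.5 | 3.875 | 4.714 | 5.111 | 5.400 |
| 1 | 5.400 | 6.716 | 7.889 | 8.429 |
| 5 | 17.462 | 22.716 | 30.111 | 32.478 |

Next take $L=40$. The numerator in (2.5) is $-128{,}943{,}360$ at $\ell=40$ and $129{,}139{,}920$ at $\ell=54$. A long staircase with steps of length 54 is thus worse for the EVE than an alternating mean with segments of length 40. By Proposition 2.2(ii) and (2.3), inequality (2.2) fails for $L=40$ when $w>0$ is small and $n$ is large.

It fails in the same way for all sufficiently large $L$, because
$$|\rho_L(u^0)|/L\to1/30,\qquad \rho_{\lfloor4L/3\rfloor}(u^0)/L\to16/405>1/30.$$
The bounds (2.1) are not affected.

## 4 Discussion

The growth of the minimax risk with the total variation is caused by the restriction to quadratic forms. Neither unbiasedness nor ignorance of the noise law forces it. When $n^{-1/2}\ll w\ll1$ and $L$ is fixed, the restriction costs nothing asymptotically, and the EVE is minimax among all estimators.

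Two questions remain. For fixed $w>0$, we have found the order of the unrestricted minimax excess risk but not its exact constant. Also, the constants in Theorem 2.2 have not been optimized, and we do not claim that the block estimator improves on the EVE for moderate $L$ and $w$.

## Appendix A: Proof of Theorem 2.1

**Proof of Proposition 2.1.** Let $K<n/2$ and $\sum_{k\le K}c_k=1$, and write $\sum_{k\le K}c_kY_k=X^\top AX$ with $A$ symmetric. The diagonal entries of $A$ equal $1/n$, $A\mathbf 1=0$, and $\operatorname{tr}A^2=(1+\|c\|^2/2)/n$. The first two facts make $\theta^\top A\varepsilon$ and $\varepsilon^\top A\varepsilon$ uncorrelated. Since $\operatorname{Var}(\varepsilon^\top A\varepsilon)=\sigma^4\{2\operatorname{tr}A^2+(\kappa_4-3)/n\}$, we obtain, as in [7],
$$\frac n{\sigma^4}\operatorname{Var}(X^\top AX)=\kappa_4-1+\|c\|^2+\frac{\|2nA\theta\|^2}{n\sigma^2},\tag{A.1}$$
where $(2nA\theta)_i=\sum_kc_k(2\theta_i-\theta_{i-k}-\theta_{i+k})$.

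Take $K=L$, and let $i$ be the $p$th index of segment $j$. For $k\le L$,
$$\theta_i-\theta_{i-k}=\delta_j\mathbf 1\{k\ge p\},\qquad \theta_i-\theta_{i+k}=-\delta_{j+1}\mathbf 1\{k\ge\ell_j+1-p\}.$$
Hence $(2nA\theta)_i=\delta_ju_p-\delta_{j+1}u_{\ell_j+1-p}$. The sum of squares over the segment is $(\delta_j^2+\delta_{j+1}^2)\|u\|^2-2\delta_j\delta_{j+1}\rho_{\ell_j}(u)$. Summing over $j$ proves the formula. ∎

**Proof of Theorem 2.1.** We have $\sum_j|\delta_j\delta_{j+1}|\le\sum_j\delta_j^2=W(\theta)$. Proposition 2.1 therefore bounds the excess risk of $\hat\sigma_u^2$ by $F_w(u)$, which gives the upper bound.

For the lower bound, fix $u$ and let $\ell\in[L,2L-1]$ maximize $|\rho_\ell(u)|$. Choose $s\in\{-1,1\}$ with $-s\rho_\ell(u)=|\rho_\ell(u)|$. Place a jump
$$\delta_j=a\,s^j\sin(\pi j/q)$$
after position $j\ell$, for $1\le j\le2q-1$. The jumps sum to zero because $\delta_{2q-j}=-\delta_j$, so they define a mean on the circle. Choose $a$ so that $W(\theta)=wn\sigma^2$.

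The zero jump $\delta_q$ creates a segment of length $2\ell$. The segment that closes the circle has length $n-(2q-2)\ell\ge4L$. Thus $\theta\in\Theta_L$, and neither of these two segments contributes an interaction term.

The identity $\sin(x-h)+\sin(x+h)=2\cos h\,\sin x$ gives
$$\sum_{j=1}^{2q-2}\delta_j\delta_{j+1}=s\cos(\pi/q)\,W(\theta).$$
The excess risk at this mean is therefore
$$\|c\|^2+2w\{\|u\|^2+\cos(\pi/q)|\rho_\ell(u)|\}.\tag{A.2}$$
This is at least $\cos(\pi/q)F_w(u)$, and $\cos(\pi/q)\ge0$ because $q\ge2$. This proves (2.3).

The number $\omega=w+\sqrt{w^2+2w}$ satisfies $\omega=2w+\omega/(1+\omega)$. Since $(x-y)^2+\omega y^2\ge\omega x^2/(1+\omega)$,
$$(u_k-u_{k+1})^2+2wu_k^2\ge\omega(u_k^2-u_{k+1}^2).$$
Summing over $k\le L$ shows that (A.2) is at least $\omega$, which is (2.4).

Finally, average any unbiased quadratic form over the cyclic shifts of the data. The result lies in $\mathcal Q_L$. The model class is shift invariant and the loss is convex, so the maximal risk does not increase. ∎

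**Proof of Proposition 2.2.** (i) Write $u=(1,-1-x,x)$. Then $\|c\|^2=5+8x+6x^2$ and $\|u\|^2=2+2x+2x^2$, while
$$\rho_3=1+4x+x^2,\qquad\rho_4=-2x(1+x),\qquad\rho_5=x^2.$$
Since $\|u\|^2-\rho_3=(1-x)^2$ and $\|u\|^2+\rho_4=2$,
$$F_w(u)\ge5+8x+6x^2+2w\max\{(1-x)^2,2\}.$$
Equality holds on $[-2/3,1-\sqrt2]$, where $-\rho_3\ge\rho_4\ge\rho_5\ge0$. The right side is minimized over $\mathbb R$ at $x=\min\{(w-2)/(w+3),\,1-\sqrt2\}$, which lies in that interval. Substitution gives the result.

(ii) The EVE coefficient vector $c^0$ is the point of smallest norm satisfying the two linear constraints. Hence $\|c\|^2=v_L+\|c-c^0\|^2$ on $\mathcal U_L$. The term in braces in $F_w$ is convex, so it has a subgradient at $u^0$. For some $K_L<\infty$, it follows that
$$F_w(u)\ge F_w(u^0)+\|c-c^0\|^2-2wK_L\|c-c^0\|\ge F_w(u^0)-K_L^2w^2.$$

The tail sums of $c^0$ are $u^0_{L+1-j}=j(3j-a)/\{L(L-1)\}$. Therefore
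$$L^2(L-1)^2\rho_\ell(u^0)=\sum_{j=1}^{z-1}j(z-j)\{9j(z-j)-3az+a^2\}.$$
Formula (2.5) follows from $\sum_j j(z-j)=z(z^2-1)/6$ and $\sum_j j^2(z-j)^2=z(z^4-1)/30$. The last assertion follows from
$$\|u^0\|^2=\frac{(L+1)(L+2)(2L+1)}{15L(L-1)}\le L,\qquad\rho_L(u^0)=-\frac{(L+1)(L+2)(L+8)}{30L(L-1)}.\qquad∎$$

## Appendix B: Proof of Theorem 2.2

Both estimators satisfy $T(aX+b\mathbf 1)=a^2T(X)$ and $|T(X)|\le K\|X\|^2$ for some finite $K$. We may thus take $\sigma=1$. In this appendix, $C$ denotes absolute constants, and we use $\kappa_4\ge1$ freely.

**Proof of Proposition 2.3.** Let $V_i(X)$ be the $i$th summand of (2.6), and condition on $X_{i-2}$ and $X_{i+2}$. If $\theta_i=\theta_{i+1}$, the first and third terms have the same expectation. The second has expectation 1, because $(X_i,X_{i+1})$ is exchangeable and $G_i(x,y)+G_i(y,x)=(x-y)^2$. Otherwise $\theta_{i-1}=\theta_i$. Then the second and third terms have the same expectation, and the first has expectation 1. This proves unbiasedness.

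As a function of three differences of its arguments, $G$ is homogeneous of degree two and smooth away from the origin. Its Hessian is therefore bounded, and its gradient is globally Lipschitz. Hence
$$V_i(X)=V_i(\theta)+\nabla V_i(\theta)^\top\varepsilon+\Delta_i,\qquad|\Delta_i|\le C\sum_{|k|\le2}\varepsilon_{i+k}^2,$$
where $\Delta_i$ depends only on these five errors.

We claim that $\sum_i\nabla V_i(\theta)=0$. Since $0\le G\le(x-y)^2$, the full gradient of $G$ vanishes where $x=y$. The linear term of $V_i$ is therefore
$$-\partial_2G(\theta_{i-1},\theta_i;\theta_{i-2},\theta_{i+2})(\varepsilon_{i+1}-\varepsilon_i)\quad\text{if }\theta_{i-1}\ne\theta_i=\theta_{i+1},$$
$$\partial_1G(\theta_i,\theta_{i+1};\theta_{i-2},\theta_{i+2})(\varepsilon_i-\varepsilon_{i-1})\quad\text{if }\theta_{i-1}=\theta_i\ne\theta_{i+1},$$
and it is zero if the three means agree.

Fix $i$ with $\theta_i=\theta_{i+1}=y$, and put $a=\theta_{i-1}$ and $b=\theta_{i+2}$. If $a\ne y$ then $\theta_{i-2}=a$, and if $b\ne y$ then $\theta_{i+3}=b$. In every case, the total coefficient of $\varepsilon_{i+1}-\varepsilon_i$, which comes from $V_i$ and $V_{i+1}$, equals
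$$\frac{\partial}{\partial y}\{G(y,b;a,b)-G(a,y;a,b)\}.$$
This is zero, because
$$G(a,y;a,b)=G(y,b;a,b)=\frac{(y-a)^2(y-b)^2}{(y-a)^2+(y-b)^2+(a-b)^2}.$$
The claim follows. Consequently $\operatorname{Var}(\sum_iV_i)=\operatorname{Var}(\sum_i\Delta_i)\le9n\max_i\mathrm E\Delta_i^2\le Cn\kappa_4$. ∎

The block estimator requires three lemmas.

**Lemma B.1.** *Let $T$ be location invariant, with $|T(X)|\le K\|X\|^2$. Suppose that at a given $\theta$ it is unbiased under every noise law satisfying Condition 1. Then*
$$\operatorname{Var}T=\operatorname{Var}\hat\sigma_O^2+\mathrm E(T-\hat\sigma_O^2)^2.$$

**Proof.** Let $F$ be the noise law, and let $h$ be bounded with $\int h\,dF=0$. For small $|t|$, put $dF_t=(1+th)\,dF$. By location invariance, the expectation of $T$ under $F_t$ is the variance of $F_t$. Both are polynomials in $t$. Differentiating at zero gives
$$\mathrm E\Big\{T\sum_ih(\varepsilon_i)\Big\}=\mathrm E\{\varepsilon_1^2h(\varepsilon_1)\}.$$
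Let $h(x)$ tend to $x^2-\sigma^2$ in $L^2(F)$. We obtain $\operatorname{Cov}(T,\hat\sigma_O^2)=\operatorname{Var}\hat\sigma_O^2$, which is equivalent to the assertion. ∎

**Lemma B.2.** *Let $S_k$ be a random walk with $S_0=0$, whose i.i.d. steps have mean 0, variance 1 and fourth moment $\kappa_4$. For $\mu>0$ and an integer $K\ge1$, let $k^*=\max\{0\le k\le K:S_k\ge2\mu k\}$. Then $\mu^4\,\mathrm E(k^*)^2\le4\kappa_4$.*

**Proof.** We apply the method of [8] to fourth powers. Let $M=\max_{0\le k\le K}(S_k-\mu k)$, so that $M\ge\mu k^*$, and let $\xi$ be an independent step. Then $M'=(M+\xi-\mu)_+$ is distributed as the same maximum over $k\le K+1$. Its moments therefore dominate those of $M$. Also,
$$(M+\xi)^4\ge M'^4+4\mu M'^3+6\mu^2M'^2.$$
Put $x=\mathrm EM^2$. Taking expectations and using $(\mathrm E\xi^3)^2\le\kappa_4$, we get
$$4\mu x^{3/2}+6\mu^2x\le6x+4\,\mathrm E\xi^3\,\mathrm EM+\kappa_4\le8x+3\kappa_4.$$
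If $\mu^2x>4$, then $4\mu x^{3/2}>8x$, and so $\mu^2x\le\kappa_4/2$. In either case $\mu^2x\le4\kappa_4$. ∎

**Lemma B.3.** *For one progression, let $\nu_j=\mathrm EU_j$ and $e_j=U_j-\nu_j$. Then $\mathrm EZ_i=1$ for each $i$, and*
$$\mathrm E\Big\{\sum_{i=1}^b(Z_i-e_i^2)\Big\}^2\le C\kappa_4.$$

**Proof.** *Step 1: unbiasedness.* Condition on the $P_j$, which fixes $s$ and $t$. In each line of (2.7), the two factors have covariance 1. It suffices to show that one of them has mean zero.

Let $i\ge t+2$. If the mean is constant from $U_i$ to the right end of the window, the first factor has mean zero. Otherwise the mean is constant from the left end to $U_i$, so $\mathrm E\bar U_-=\nu_i$. All the $Q_j$ used in $\phi_{i-t-1}$ precede $U_i$, so they are i.i.d. and $\mathrm E\phi_{i-t-1}=0$ by symmetry. This sign is independent of the $U_j$, and hence the second factor has mean zero.

The case $i\le t-2$ is symmetric, since the $Q_j$ used there all follow $U_i$. In the third line, at most one of the two differences crosses a change.

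*Step 2: accuracy of $t$ and the signs.* Let $N\le m$ be the number of $i\in[1,b]$ with $|i-t|\ge2$ and $\phi_{|i-t|-1}\ne1$.

If $\nu_j$ is constant on $(-2m,3m]$, call its value $\mu_-=\mu_+$ and set $\delta=D=0$. Otherwise, let the change be from $\mu_-$ to $\mu_+$, and put $\delta=|\mu_+-\mu_-|$. Let $\tau\in(-2m,3m]$ be the last $j$ for which $P_j$ precedes the change, and put $D=|t-\tau|\le5m$. All triples with $j<\tau$ have mean $\mu_-$, and all with $j>\tau$ have mean $\mu_+$.

We show that
$$\delta^4\,\mathrm ED^2\le C\kappa_4,\qquad\delta^2\,\mathrm EN\le C\kappa_4.\tag{B.1}$$
We may assume $\delta>0$ and, after changing the sign of the data, $\mu_+>\mu_-$. A sum of $k$ independent signed errors has fourth moment at most $3k^2\kappa_4$. Hence the event $\mathcal E=\{|\bar P_--\mu_-|<\delta/4,\ |\bar P_+-\mu_+|<\delta/4\}$ satisfies
$$\mathrm P(\mathcal E^c)\le C\kappa_4/(m^2\delta^4).$$

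On $\mathcal E$ we have $s=1$, and $(\bar P_-+\bar P_+)/2$ is within $\delta/4$ of $(\mu_-+\mu_+)/2$. Compare the criterion defining $t$ with its value at $\tau$:

- If $t>\tau$, the errors of $P_{\tau+1},\dots,P_t$ sum to at most $-D\delta/4$.
- If $t<\tau$, the errors of $P_{t+1},\dots,P_\tau$ sum to at least $D\delta/4$.

Apply Lemma B.2 with $\mu=\delta/8$ to the two walks leaving $\tau$, reversing the sign of the first. This gives $\delta^4\mathrm E(D^2\mathbf 1_{\mathcal E})\le C\kappa_4$. On $\mathcal E^c$ use $D\le5m$. The first bound in (B.1) follows.

Now condition on the $P_j$ and suppose that $\mathcal E$ holds. Each difference $Q_{t+h}-Q_{t-h}$ has nonnegative mean, and the mean equals $\delta$ when $h>D$. For $k\ge2D$, the sum defining $\phi_k$ thus has mean at least $k\delta/2$, so
$$\mathrm P(\phi_k\ne1\mid P)\le\min\{1,\ C\kappa_4/(k^2\delta^4)\}.$$
Each $k$ is used by at most two indices $i$, and $\sum_{k\ge1}\min(1,x^2/k^2)\le2x$ for $x>0$. Therefore
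$$\mathrm EN\le4\,\mathrm ED+C\sqrt{\kappa_4}/\delta^2+m\,\mathrm P(\mathcal E^c).$$
Using the first bound in (B.1) and $\mathrm P(\mathcal E^c)\le\mathrm P(\mathcal E^c)^{1/2}$, we obtain the second.

*Step 3: the error.* Let $I=\{1\le i\le b:i\ge t+2\}$. Then
$$\begin{aligned}\sum_{i\in I}(Z_i-e_i^2)={}&\sum_Ie_i(2\nu_i-\bar U_+-\bar U_+')+\sum_I(\nu_i-\bar U_+)(\nu_i-\bar U'_+)\\&+(\bar U_+-\bar U_-)\sum_I(1-\phi_{i-t-1})(U_i-\bar U'_+).\end{aligned}\tag{B.2}$$
If $I$ is nonempty, every index in $I\cup(m,3m]$ exceeds $t$. At most $D$ of these indices have $\nu_j\ne\mu_+$. Consequently,
$$\begin{aligned}H&:=\sum_I\{(\nu_i-\bar U_+)^2+(\nu_i-\bar U_+')^2\}\\&\le C\{\delta^2D+m(\bar U_+-\mathrm E\bar U_+)^2+m(\bar U'_+-\mathrm E\bar U'_+)^2\},\end{aligned}$$
and $\mathrm EH^2\le C\kappa_4$ by (B.1).

The errors $e_1,\dots,e_b$ are independent of $I$, $\bar U_+$ and $\bar U_+'$. The first term of (B.2) therefore has second moment at most $2\mathrm EH$. The second term is at most $H/2$ in absolute value.

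Given all the $P_j$ and $Q_j$, the two factors of the third term are independent. The first has second moment at most $\delta^2+2/m$. The second has mean at most $4\delta D$ in absolute value, and variance at most $4N+4N^2/m\le8N$. Since $D\le5m$ and $N\le m$, the conditional second moment of the product is at most
$$(\delta^2+2/m)(16\delta^2D^2+8N)\le16\delta^4D^2+160\delta^2D+8\delta^2N+16.$$
By (B.1), its expectation is at most $C\kappa_4$.

The sum over $i\le t-2$ is treated in the same way, because at most $D$ indices $j\in(-2m,t)$ have $\nu_j\ne\mu_-$.

At most three indices $i\in[1,b]$ satisfy $|i-t|\le1$. If there are any, then $0\le t$ and $t+3\le m+4\le3m$. The two differences in $Z_i$ then have means at most $\delta\mathbf 1\{D\ge1\}$ in absolute value. Hence $\mathrm E\{(Z_i-e_i^2)^2\mid P\}\le C(\kappa_4+\delta^4D^2)$, and (B.1) completes the proof. ∎

**Proof of Theorem 2.2.** For $L<66$, Proposition 2.3 gives the result after enlarging $C$.

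Let $L\ge66$. By Lemma B.3, $\hat\sigma_B^2$ is unbiased. The progressions partition the indices, and there are at most $Cn/m$ of them. Their errors $\sum_i(Z_i-e_i^2)$ are centered, and each depends only on its own window. Each window meets at most $C$ others.

Before averaging over shifts, the statistic is therefore within mean square distance $C\kappa_4/(nm)$ of $\hat\sigma_O^2$. Shifts preserve $\Theta_L$, the law of the noise and $\hat\sigma_O^2$. By Jensen's inequality, the same bound holds for $\hat\sigma_B^2$. Lemma B.1 now gives
$$r(\hat\sigma_B^2)\le\kappa_4-1+C\kappa_4/m,$$
and $m\ge L/66$. ∎

## Appendix C: Proof of Theorem 2.3

We use the van Trees inequality [4] in the following form. Let $\{\mathrm P_h:|h|\le h_n\}$ have positive densities that are continuously differentiable in $h$, with centered scores and Fisher information at most $\bar{\mathcal I}$. If $\psi$ is continuously differentiable and $\psi'>0$, then every statistic $T$ satisfies
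$$\sup_h\mathrm E_h\{T-\psi(h)\}^2\ge\frac{\inf_h\psi'(h)^2}{\bar{\mathcal I}+\pi^2/h_n^2}.\tag{C.1}$$
This is the inequality for the prior density $h_n^{-1}\cos^2\{\pi h/(2h_n)\}$.

Below, each $\mathrm P_h$ is a mixture of models in the class that share the noise variance $\psi(h)$. A lower bound under the mixture is thus a lower bound for the maximal mean squared error over those models.

**Proof of part (i).** Let $\varepsilon_i=B_i-p$, where the $B_i$ are independent Bernoulli$(p)$ variables and $0<p<1/2$. Then
$$\sigma^2=p(1-p),\qquad\kappa_4=\sigma^{-2}-3,\qquad(d\sigma^2/dp)^2=\sigma^2(\kappa_4-1).$$
Let $\eta$ consist of $N=\lfloor n/(2L+2)\rfloor$ copies of the pattern
$$(\underbrace{0,\dots,0}_{L},\ *,\ \underbrace{1,\dots,1}_{L},\ *),$$
followed by zeros. Fill the starred positions with independent Bernoulli$(1/2)$ variables, and set $\theta=\eta+p\mathbf 1$.

Each star joins one of its neighboring runs, so $\theta\in\Theta_L$. Also $W(\theta)/(n\sigma^2)\le(\kappa_4+3)/(L+1)$. The model therefore belongs to the class whenever $\kappa_4\le\kappa$.

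Under this mixture, the observations $X_i=\eta_i+B_i$ are independent. An unstarred observation has information $\sigma^{-2}$ about $p$. A starred one takes the values $0,1,2$ with probabilities $(1-p)/2,\ 1/2,\ p/2$, and has information $\sigma^{-2}/2$. The total information is $(n-N)\sigma^{-2}$.

For an unbiased estimator, apply the Cramér–Rao inequality at the value of $p$ with $\kappa_4=\kappa$. The maximal risk is at least
$$(\kappa-1)\frac n{n-N}\ge(\kappa-1)\Big(1+\frac1{4L+4}\Big).$$

For an arbitrary estimator, fix $p_0$ with kurtosis $\kappa_0<\kappa$. Apply (C.1) with $p=p_0+h$ and $h_n=n^{-1/4}$. This gives
$$\liminf_{n\to\infty} R_n(L,w,\kappa)\ge(\kappa_0-1)\frac{2L+2}{2L+1}.$$
Now let $\kappa_0\uparrow\kappa$. ∎

**Proof of part (ii).** We raise the noise variance while shrinking small random bumps in the mean, so that the two changes partly cancel.

*Step 1: the noise.* Let $f$ be the density of $s\zeta+\xi$, where $s>0$, $\zeta$ is standard normal, and $\xi$ is independent, symmetric and finitely supported. Assume that $f$ has variance 1, and write $\kappa_0$ for its kurtosis. Assume also that either $\kappa_0<\kappa$ or $f$ is Gaussian. By convexity of Fisher information, $\mathcal I=\int(f')^2/f\le s^{-2}$.

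Fix $\gamma\in[0,1]$. Define $f_h$ by replacing $s^2$ with $s^2+\gamma h$, multiplying the density by $\exp\{h(1-\gamma)x^2/(\kappa_0-1)\}$, and normalizing. For small $|h|$, this is a symmetric finite normal mixture with kurtosis at most $\kappa$. It is Gaussian if $f$ is. Its score at $h=0$ is
$$\chi(x)=(1-\gamma)\frac{x^2-1}{\kappa_0-1}+\frac\gamma2\,\frac{f''(x)}{f(x)}.$$
Its variance $\psi(h)$ satisfies $\psi(0)=1$ and $\psi'(0)=\int x^2\chi f=1$.

*Step 2: the mean.* Fix a large integer $M$. Let $\mathcal J$ be the set of intervals in $\{1,\dots,M\}$ of length $L$ or $L+1$, and let $K=|\mathcal J|$. For $\Lambda\in\mathcal J$, put
$$b_\Lambda=\gamma\,\frac{L+2}{2L+1}\ \text{ if }|\Lambda|=L,\qquad b_\Lambda=-\gamma\,\frac{L-1}{2L+1}\ \text{ if }|\Lambda|=L+1.$$
Thus $|b_\Lambda|<1$. Let $h_n=n^{-1/4}\min(w_n,1)^{1/2}$. Then $h_n\to0$, $h_n=o(w_n)$ and $\sqrt n\,h_n\to\infty$. For $|h|\le h_n$, set
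$$y_\Lambda=K(h_n-hb_\Lambda)>0.$$

Divide the circle into blocks of length $M+L$, and set $\theta=0$ on the remainder. Independently in each block, choose $\Lambda\in\mathcal J$ and a sign uniformly, and let the mean be $\pm\sqrt{y_\Lambda}\,\mathbf 1_\Lambda$.

The bumps have length at least $L$ and are separated by at least $L$ zeros. Also $W(\theta)=O(nh_n)$ uniformly. For large $n$, every realization therefore satisfies $(\theta,\psi(h))\in\Theta_{L,w_n}$.

*Step 3: regularity.* Put $g_\Lambda(z)=\prod_{i\le M+L}f_h(x_i-z\mathbf 1\{i\in\Lambda\})$. The density of one block is
$$p(x;h,y)=\frac1{2K}\sum_\Lambda\{g_\Lambda(\sqrt{y_\Lambda})+g_\Lambda(-\sqrt{y_\Lambda})\},$$
and
$$\frac{\partial p}{\partial y_\Lambda}=\frac1{4K}\int_{-1}^1g_\Lambda''(t\sqrt{y_\Lambda})\,dt.$$
The score along our path is $(\partial_hp-K\sum_\Lambda b_\Lambda\,\partial p/\partial y_\Lambda)/p$. It is continuous in $(h,y)$, including at $y=0$.

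In this step, constants may depend on $f$, $L$ and $M$. Uniformly for small $|h|$,
$$|f_h'|\le C(1+|x|)f_h,\qquad|f_h''|+|\partial_hf_h|\le C(1+x^2)f_h.$$
The first bound gives $g_\Lambda(z)\le Ce^{C\|x\|}g_\Lambda(z')$ for $|z|,|z'|\le1$. Near $(h,y)=(0,0)$, the score is therefore bounded by $Ce^{C\|x\|}$, while $p\le Ce^{-\|x\|^2/C}$.

By dominated convergence, the scores are centered. For the same reason, the information in one block tends to $\mathrm ES^2$ uniformly in $|h|\le h_n$, where $S$ is the score at $(0,0)$ and the $x_i$ are i.i.d. with density $f$.

*Step 4: the information.* Let $B=\sum_\Lambda b_\Lambda\mathbf 1_\Lambda\mathbf 1_\Lambda^\top$. Then
$$S=\sum_i\Big\{\chi(x_i)-\frac{B_{ii}}2\frac{f''}f(x_i)\Big\}-\sum_{i<j}B_{ij}\,\frac{f'}f(x_i)\,\frac{f'}f(x_j).$$
All the summands are centered and mutually orthogonal.

The entries of $B$ are bounded independently of $M$ and vanish when $|i-j|>L$. Away from the ends of the block, for $0\le k\le L$,
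$$B_{i,i+k}=\gamma\,\frac{(L+2)(L-k)-(L-1)(L+1-k)}{2L+1}=\gamma\Big(1-\frac{3k}{2L+1}\Big).$$
In particular $B_{ii}=\gamma$ there, which cancels the term $f''/f$ in $\chi$. Since $\sum_{k=1}^L\{1-3k/(2L+1)\}^2=1/v_L$,
$$\mathrm ES^2=M\Big\{\frac{(1-\gamma)^2}{\kappa_0-1}+\frac{\gamma^2\mathcal I^2}{v_L}\Big\}+O(1)\qquad(M\to\infty).$$
Choose $\gamma\in[0,1]$ to minimize the expression in braces. Its minimum is $(\kappa_0-1+v_L/\mathcal I^2)^{-1}$.

The observations outside the blocks carry bounded information. Apply (C.1), and let first $n\to\infty$ and then $M\to\infty$. We obtain
$$\liminf_{n\to\infty}R_n(L,w_n,\kappa)\ge\kappa_0-1+v_L/\mathcal I^2\ge\kappa_0-1+s^4v_L.$$

*Step 5: choice of $f$.* Taking $s=1$ and $\xi=0$ proves the Gaussian statement.

For general $\kappa\ge3$, take $s<1$. Let $\xi$ be symmetric on three points $\{0,\pm a\}$, with variance $1-s^2$ and
$$\frac1{\mathrm P(\xi\ne0)}=2+\frac{\kappa-3}{(1-s^2)^2}.$$
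Then $\kappa_0=\kappa-(1-s^2)^2<\kappa$. Letting $s\uparrow1$ completes the proof. ∎

**Proof of Corollary 2.1.** By Proposition 2.1, the maximal risk of the EVE lies between $\kappa-1+v_L$ and $\kappa-1+F_{w_n}(u^0)$. It therefore tends to $\kappa-1+v_L$. Sufficiency of $\sqrt n\,w_n\to\infty$ now follows from Theorem 2.3(ii).

Conversely, suppose that $\sqrt n\,w_n\le K$ along a subsequence. For $0<\lambda<1$, consider $(1-\lambda)\hat\alpha_L+\lambda Y_{L+1}$. By the Cauchy–Schwarz inequality, its bias is
$$\frac\lambda{2n}\sum_i(\theta_i-\theta_{i+L+1})^2\le\frac\lambda2(L+1)^2w_n\sigma^2.$$
The same inequality shows that the last term of (A.1) is $O(w_n)$. Along the subsequence, the maximal risk is thus at most
$$\kappa-1+(1-\lambda)^2v_L+\lambda^2\{1+(L+1)^4K^2/4\}+o(1).$$
For a sufficiently small fixed $\lambda$, the limit is strictly below $\kappa-1+v_L$. ∎
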